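\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{An elementary analysis of balanced truncation for\\
discretized 3D linear magneto-quasistatic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the balanced truncation method of Kerler-Back and Stykel for finite
element models of linear magneto-quasistatic fields. First, we turn the
regularized model into a diagonal symmetric system by one application of the
spectral theorem. Its canonical form, its passivity and the relation between
its two Gramians can then be read off. Next, for an exact Gramian factor, we
prove that the reduced model is asymptotically stable, passive and balanced,
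and we derive the $\mathcal H_\infty$ error bound from a rank-one identity. The
proofs use only elementary linear algebra. Finally, we confirm the formula of
Kerler-Back and Stykel for the exact error in the case of one input. An example
with two inputs shows that it does not follow from the algebraic assumptions
on the model in general.
\end{abstract}

\section{Introduction}

Magneto-quasistatic (MQS) equations describe electromagnetic devices at low
frequencies. In three dimensions, their finite element method (FEM)
discretization is a large and usually singular system of
differential-algebraic equations (DAEs). Kerler-Back and Stykel \cite{KS19}
regularized this system and, building on \cite{KS17,RS11}, adapted balanced
truncation \cite{Moo81} to it. Their main result is that a single projected
Lyapunov equation yields a stable and passive reduced model with the usual
error bound. It is made up of four theorems, on the common kernel, the
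quasi-Weierstrass form, passivity and the Gramians, and of the conclusions
drawn from them in \cite[Section~4]{KS19}.

In \cite{KS19}, each part has its own argument. The canonical form is obtained
from the classification of Hermitian pencils, or from three kernel bases whose
independence and definiteness properties are checked in turn. Passivity comes
from a resolvent computation and the positive realness criterion. The Gramian
relation uses two generalized inverses, six projector identities and a
uniqueness result for an auxiliary projected Lyapunov equation. For the error
bound, the reader is referred to \cite{Enn84,Glo84}. The later paper
\cite{KRS24} treats quasilinear models, for which it proves index one by a
kernel argument and passes to an ordinary differential equation.

In this paper, we derive all these parts from one choice of basis, under the
assumptions of \cite{KS19} and for any number of inputs. We diagonalize the two
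system matrices together and normalize the decaying modes by their magnetic
energy. In this basis, the Lyapunov equations are solved entry by entry, and
the reduction becomes an orthogonal compression of a positive definite matrix.
None of the tools just listed is needed, and the error bound is proved rather
than quoted.

The ingredients are classical. For simultaneous diagonalization of
semidefinite matrices, see \cite{New61} and \cite[Section~8.7]{GV13}. The
resulting symmetric systems are the relaxation systems of \cite{Wil72}, and the
magnetic energy serves as a storage function in \cite{KRS24,RS23}. Removing one
Hankel singular value at a time is the idea of Enns \cite{Enn84}, whose
argument we specialize. For symmetric systems, equality in the error bound with
one input is due to \cite{LST98}; a lower bound for several inputs and related
trace arguments are found in \cite{OR15,RDEG20}. Our contribution is the short
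route through the whole MQS result, together with the example in
Section~\ref{sec:example}.

Two statements in the arXiv version of \cite{KS19}, whose numbering we use,
need correction. One is a sign in the canonical form, see
Section~\ref{sec:stab}. The other is the exact error formula
\cite[(31)]{KS19}, which we prove for one input and which can fail for two.
The implementation issues of \cite[Section~5]{KS19} are not discussed here.

\section{Model Problem}

The magnetic vector potential $\mathbf A$, the winding currents $\iota$ and the
applied voltages $u$ are related by
\[
\sigma\,\partial_t\mathbf A+\nabla\times\nu\nabla\times\mathbf A=\chi\iota,
\qquad
\int_\Omega\chi^T\partial_t\mathbf A\,{\rm d}\xi+R\iota=u,
\]
with conductivity $\sigma$, reluctivity $\nu$, winding function $\chi$ and
resistance matrix $R\in\mathbb R^{m\times m}$. Edge elements lead to the
equations $M\dot a=-Ka+X\iota$ and $X^T\dot a+R\iota=u$, which are our starting
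point. If the unknowns are split into $n_1$ conducting and $n_2$ non-conducting
ones, the coefficients are real matrices of the form
\begin{equation}\label{eq:data}
M=\begin{bmatrix}M_{11}&0\\0&0\end{bmatrix},\qquad K=C^TM_\nu C,\qquad
X=\begin{bmatrix}X_1\\X_2\end{bmatrix}=C^T\Upsilon,\qquad C=[C_1,\,C_2].
\end{equation}
As in \cite{KS19}, we assume throughout that
\begin{equation}\label{eq:ass}
M_{11},\ M_\nu,\ R\ \text{ are symmetric positive definite},\qquad
\operatorname{rank}X_2=m.
\end{equation}
Nothing else is required of the discrete curl matrix $C$, of $\Upsilon$ or of
$X_1$. Eliminating the output $y=\iota$ from the first equation gives
\begin{equation}\label{eq:dae}
E\dot a=-Ka+Bu,\qquad y=-B^T\dot a+R^{-1}u,
\end{equation}
where $E=M+XR^{-1}X^T$ and $B=XR^{-1}$. Below, inequalities between symmetric
matrices refer to definiteness, and $\|\cdot\|$ is the Euclidean or spectral
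norm.

\section{Properties of the FEM Model}

We begin with the kernels of the two semidefinite matrices in \eqref{eq:dae}.
Theorems~\ref{th:ker}--\ref{th:gram} are numbered as their counterparts in
\cite{KS19}.

\begin{theorem}\label{th:ker}
We have $\ker E\cap\ker K=\{0\}\times\ker C_2$. Moreover, $B^T$ vanishes on
both $\ker E$ and $\ker K$.
\end{theorem}

\begin{proof}
By \eqref{eq:data} and \eqref{eq:ass}, $\ker E=\ker M\cap\ker X^T$ and
$\ker K=\ker C\subseteq\ker X^T$. Both spaces lie in $\ker X^T=\ker B^T$, and
their intersection is $\ker M\cap\ker C=\{0\}\times\ker C_2$.
\end{proof}

\subsection{Regularization}

The component of $a$ in the common kernel does not enter \eqref{eq:dae}, and
testing the state equation with this kernel gives $0=0$. The regularization of
\cite{KS19} discards both. Let $T=\diag(I,\hat Y)$, where the columns of
$\hat Y$ are a basis of $\im C_2^T$, so that $\im T$ is the orthogonal
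complement of the common kernel. The regularized system is
\begin{equation}\label{eq:reg}
E_r\dot x_r=A_rx_r+B_ru,\qquad y=-B_r^T\dot x_r+R^{-1}u,
\end{equation}
with $E_r=T^TET$, $A_r=-T^TKT$ and $B_r=T^TB$. By semidefiniteness, $E_rv=0$
implies $ETv=0$, and $A_rv=0$ implies $KTv=0$. Theorem~\ref{th:ker} therefore
gives
\begin{equation}\label{eq:struct}
E_r\ge0,\qquad -A_r\ge0,\qquad E_r-A_r>0,\qquad
\ker E_r+\ker A_r\subseteq\ker B_r^T.
\end{equation}

\subsection{Stability}\label{sec:stab}

The next theorem provides the basis used in the rest of the paper.

\begin{theorem}\label{th:form}
There are a real nonsingular matrix $W$, a matrix
$D=\diag(d_1,\ldots,d_{n_s})>0$ and a matrix $F\in\mathbb R^{n_s\times m}$ such
that
\begin{equation}\label{eq:form}
\begin{gathered}
W^TE_rW=\diag(D^{-1},\,I_{n_0},\,0),\qquad
W^TA_rW=\diag(-I_{n_s},\,0,\,-I_{n_\infty}),\\
B_r^TW=[F^TD^{-1},\,0,\,0].
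\end{gathered}
\end{equation}
In particular, the pencil $\lambda E_r-A_r$ is regular and stable: its finite
eigenvalues are real, non-positive and semisimple. Its index is one, or zero if
$E_r$ is nonsingular.
\end{theorem}

\begin{proof}
Let $N=(E_r-A_r)^{-1/2}$. Take an orthonormal eigenbasis $(q_j)$ of the
symmetric matrix $NE_rN$, with eigenvalues $\theta_j$. Since
$-NA_rN=I-NE_rN$, the basis $w_j=Nq_j$ satisfies
\[
w_i^TE_rw_j=\theta_j\delta_{ij},\qquad -w_i^TA_rw_j=(1-\theta_j)\delta_{ij},
\]
and $0\le\theta_j\le1$ by \eqref{eq:struct}. As columns of $W$, take first the
vectors $w_j/\sqrt{1-\theta_j}$ with $0<\theta_j<1$, then the $w_j$ with
$\theta_j=1$, and last those with $\theta_j=0$. This gives the two diagonal
forms, with $d_j=(1-\theta_j)/\theta_j$. The second group lies in $\ker A_r$
and the third in $\ker E_r$, so $B_r^T$ annihilates both. The remaining block
of $B_r^TW$ defines $F$. The spectrum and the index are read off the diagonal.
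\end{proof}

This is the form \cite[(14)]{KS19} with $E_{11}=D^{-1}$ and $A_{11}=-I$. The
last block of $W^TA_rW$ is printed there as $+I_{n_\infty}$, but $A_r\le0$
forces the minus sign.

Let $W_1$ consist of the first $n_s$ columns of $W$. The reflexive inverse, the
spectral projector and the output matrix of \cite{KS19} are
\begin{equation}\label{eq:defs}
E_r^-=W\diag(D,I,0)W^T,\qquad \Pi=W\diag(I,0,0)W^{-1},\qquad
C_r=-B_r^TE_r^-A_r.
\end{equation}
Our special choice of $W$ does not affect them. Indeed, allow any definite
leading blocks $E_{11}$, $-A_{11}>0$ in \eqref{eq:form}, with $E_{11}^{-1}$ in
place of $D$ in \eqref{eq:defs}. The last two block columns of $W$ still span
$\ker A_r$ and $\ker E_r$, and the first spans the $(E_r-A_r)$-orthogonal
complement of their sum. So $W$ changes by a block diagonal right factor, which
cancels in \eqref{eq:defs}.

We now write $x_r=W[z^T,z_0^T,z_\infty^T]^T$. By \eqref{eq:form}, we have
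$C_rW=[F^T,0,0]$, and \eqref{eq:reg} becomes
\[
\dot z=-Dz+Fu,\qquad \dot z_0=0,\qquad z_\infty=0,\qquad
y=F^Tz+(R^{-1}-F^TD^{-1}F)u.
\]
The last term vanishes, by the following argument from \cite{KS19}. Since
$\im X_2\subseteq\im C_2^T$, there is a matrix $Z$ with
$TZ=[0,\,(X_2^TX_2)^{-1}X_2^T]^T$. Then $MTZ=0$ and $X^TTZ=I$, whence
$E_rZ=B_r$ and $Z^TB_r=R^{-1}$. Thus
\begin{equation}\label{eq:dc}
F^TD^{-1}F=B_r^TE_r^-B_r=Z^TE_rE_r^-E_rZ=Z^TE_rZ=R^{-1}.
\end{equation}
Consequently, $y=C_rx_r$, and the input-output behavior of \eqref{eq:reg} is
that of
\begin{equation}\label{eq:modal}
\dot z=-Dz+Fu,\qquad y=F^Tz.
\end{equation}
The transfer function is
$H_r(s)=C_r(sE_r-A_r)^{-1}B_r=F^T(sI+D)^{-1}F$. The last expression also
defines it at $s=0$, where it equals $R^{-1}$.

\subsection{Passivity}

Passivity means that $\int_0^{t_f}y^Tu\,{\rm d}t\ge0$ for every $t_f>0$ and
every solution with $u\in L_2(0,t_f)$ and $E_rx_r(0)=0$. We check this
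inequality directly.

\begin{theorem}\label{th:pass}
The regularized system \eqref{eq:reg} is passive.
\end{theorem}

\begin{proof}
The initial condition gives $z(0)=0$. By \eqref{eq:modal},
$y^Tu=z^TFu=z^T\dot z+z^TDz$, so
\[
\int_0^{t_f}y^Tu\,{\rm d}t
=\tfrac12\|z(t_f)\|^2+\int_0^{t_f}z^TDz\,{\rm d}t\ge0.\qedhere
\]
\end{proof}

The same proof applies to \eqref{eq:modal} with any symmetric positive definite
matrix in place of $D$.

\section{Balanced Truncation Model Reduction}

The controllability and observability Gramians of \eqref{eq:reg} are defined by
the projected Lyapunov equations
\begin{align}
E_rG_cA_r+A_rG_cE_r&=-\Pi^TB_rB_r^T\Pi, & G_c&=\Pi G_c\Pi^T,\label{eq:lc}\\
E_rG_oA_r+A_rG_oE_r&=-\Pi^TC_r^TC_r\Pi, & G_o&=\Pi G_o\Pi^T.\label{eq:lo}
\end{align}
In our basis, both can be solved explicitly.

\begin{theorem}\label{th:gram}
Equations \eqref{eq:lc} and \eqref{eq:lo} have unique solutions. These are
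symmetric, positive semidefinite and satisfy
\[
E_rG_oE_r=A_rG_cA_r.
\]
\end{theorem}

\begin{proof}
The side conditions say that $G_c=W_1PW_1^T$ and $G_o=W_1QW_1^T$ for some $P$
and $Q$. Multiply the equations by $W^T$ on the left and by $W$ on the right.
Only the leading blocks are nonzero, and they read
\[
D^{-1}P+PD^{-1}=D^{-1}FF^TD^{-1},\qquad D^{-1}Q+QD^{-1}=FF^T.
\]
Entry by entry, this means $P_{ij}=(FF^T)_{ij}/(d_i+d_j)$ and $Q=DPD$. In
particular, $P=\int_0^\infty e^{-Dt}FF^Te^{-Dt}\,{\rm d}t\ge0$, and so
$Q\ge0$. Finally,
\[
W^TE_rG_oE_rW=\diag(D^{-1}QD^{-1},0,0)=\diag(P,0,0)=W^TA_rG_cA_rW.\qedhere
\]
\end{proof}

The formula for $P$ can be restated as
\begin{equation}\label{eq:P}
DP+PD=FF^T.
\end{equation}
Hence both Gramians of \eqref{eq:modal} equal $P$, and the eigenvalues of $P$
are the Hankel singular values.

We turn to the reduced model of \cite[(29)]{KS19}. Take any real factorization
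$G_c=Z_cZ_c^T$. Let $\lambda_1\ge\lambda_2\ge\ldots$ be the eigenvalues of
$-Z_c^TA_rZ_c$, continued by zeros, and choose $\ell\ge1$ with
$\lambda_\ell>0$. Let the columns of $U_1$ be orthonormal eigenvectors for
$\Lambda_1=\diag(\lambda_1,\ldots,\lambda_\ell)$. With
$V=Z_cU_1\Lambda_1^{-1/2}$, the model is
\begin{equation}\label{eq:red}
\begin{gathered}
\dot{\tilde x}=\tilde A_r\tilde x+\tilde B_ru,\qquad
\tilde y=\tilde B_r^T\tilde x,\\
\tilde A_r=-V^TA_rE_r^-A_rV,\qquad \tilde B_r=-V^TA_rE_r^-B_r.
\end{gathered}
\end{equation}
We denote its transfer function by $\tilde H_r$ and write
$\|H\|_{\mathcal H_\infty}=\sup_{\omega\in\mathbb R}\|H(i\omega)\|$. By
\eqref{eq:dc}, the error at zero frequency is
\[
\Delta=H_r(0)-\tilde H_r(0)=R^{-1}+\tilde B_r^T\tilde A_r^{-1}\tilde B_r.
\]
No gap between $\lambda_\ell$ and $\lambda_{\ell+1}$ is needed in what follows.

\begin{theorem}\label{th:bt}
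Let \eqref{eq:red} be formed from an exact factor $Z_c$, with $\lambda_\ell>0$.
Then it is asymptotically stable, passive, balanced and minimal. Furthermore,
$\Delta\ge0$ and
\begin{equation}\label{eq:bound}
\|\Delta\|\le\|H_r-\tilde H_r\|_{\mathcal H_\infty}
\le2\sum_{k>\ell}\lambda_k=\tr\Delta.
\end{equation}
For $m=1$, both inequalities are equalities.
\end{theorem}

\begin{proof}
Since $\im Z_c=\im G_c\subseteq\im W_1$, we can write $Z_c=W_1L$. Then $LL^T=P$
and $L^TL=-Z_c^TA_rZ_c$. So $P$ has the eigenvalues
$\lambda_1,\ldots,\lambda_{n_s}$, and the columns of
$\Psi_1=LU_1\Lambda_1^{-1/2}$ are orthonormal eigenvectors for the first $\ell$
of them. Complete $\Psi_1$ to an orthogonal matrix $\Psi$ with
$\Psi^TP\Psi=\diag(\lambda_1,\ldots,\lambda_{n_s})$.

For $k\le n_s$, let $S_k>0$ be the leading $k\times k$ block of $\Psi^TD\Psi$,
let $F_k$ consist of the first $k$ rows of $\Psi^TF$, and put
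$\Sigma_k=\diag(\lambda_1,\ldots,\lambda_k)$. Transforming \eqref{eq:P} by
$\Psi$ and taking the leading block gives
\begin{equation}\label{eq:block}
S_k\Sigma_k+\Sigma_kS_k=F_kF_k^T.
\end{equation}
From $V=W_1\Psi_1$, \eqref{eq:form} and \eqref{eq:defs}, we get
$\tilde A_r=-S_\ell$ and $\tilde B_r=F_\ell$. Thus \eqref{eq:red} is
asymptotically stable, and it is passive by the proof of
Theorem~\ref{th:pass}. By \eqref{eq:block}, both of its Gramians equal
$\Lambda_1>0$, so it is balanced and minimal.

The functions $H_k(s)=F_k^T(sI+S_k)^{-1}F_k$ lead from $H_\ell=\tilde H_r$ to
$H_{n_s}=H_r$, and we compare neighbors. Fix $\ell<k\le n_s$ and
$\omega\in\mathbb R$. With $e_k$ the last unit vector of $\mathbb R^k$, put
\[
N_k=i\omega I+S_k,\qquad v=N_k^{-1}e_k,\qquad \alpha=e_k^Tv,\qquad g=F_k^Tv.
\]
Then $\re\alpha=\re(v^*N_kv)=v^*S_kv>0$. Since $N_k^T=N_k$, the matrix
$N_k^{-1}-vv^T/\alpha$ has zero last row and column. Multiplying it by $N_k$ on
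the left gives $I-e_kv^T/\alpha$, so its leading block is the inverse of
$i\omega I+S_{k-1}$. Therefore
\[
H_k(i\omega)-H_{k-1}(i\omega)=gg^T/\alpha .
\]
The left-hand side of \eqref{eq:block} equals $N_k^*\Sigma_k+\Sigma_kN_k$, and
hence
\[
\|g\|^2=v^*(N_k^*\Sigma_k+\Sigma_kN_k)v
=e_k^T\Sigma_kv+v^*\Sigma_ke_k=2\lambda_k\re\alpha.
\]
Thus $\|gg^T/\alpha\|=2\lambda_k\re\alpha/|\alpha|\le2\lambda_k$. For
$\omega=0$ all quantities are real, and $gg^T/\alpha$ is positive semidefinite
with trace $2\lambda_k$. Summing over $k$ proves the upper bound, the trace
identity and $\Delta\ge0$. The lower bound is the value at $\omega=0$. For
$m=1$, we have $\|\Delta\|=\tr\Delta$.
\end{proof}

The upper bound in \eqref{eq:bound} is \cite[(30)]{KS19}. For $m=1$, which is
the case in the experiments of \cite{KS19}, we have also obtained the identity
$\|H_r-\tilde H_r\|_{\mathcal H_\infty}=\|\Delta\|$ of \cite[(31)]{KS19}.

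\section{An Example with Two Inputs}\label{sec:example}

The last identity is asserted in \cite{KS19} for every $m$, on the grounds that
the output matrix of the error system is the transpose of its input matrix.
The realization displayed there, however, represents $H_r+\tilde H_r$. We show
that the identity can fail under \eqref{eq:data} and \eqref{eq:ass}. The
example is algebraic, and we do not claim that it comes from a mesh.

For $\varepsilon>0$, let
\[
S=\begin{bmatrix}\varepsilon^2/6&\varepsilon&\varepsilon/2\\
\varepsilon&13/2&3\\ \varepsilon/2&3&5/2\end{bmatrix},\qquad
\hat F=\begin{bmatrix}\varepsilon&0\\5&1\\2&-1\end{bmatrix},\qquad
\Sigma=\diag(3,2,1).
\]
Then $S\Sigma+\Sigma S=\hat F\hat F^T$. The Schur complement of the first entry
of $S$ is $\diag(1/2,1)$, so $S>0$. Choose $w\ne0$ with $w^TS^{-1}\hat F=0$.
The matrix $J=[w,\,\hat F]$ is nonsingular, and the data
\[
C=I_3,\quad \Upsilon=\begin{bmatrix}0\\I_2\end{bmatrix},\quad
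M_{11}=w^TS^{-1}w,\quad R=(\hat F^TS^{-1}\hat F)^{-1},\quad M_\nu=J^TJ
\]
satisfy \eqref{eq:ass} with $n_1=1$, $n_2=m=2$ and $X_1=0$. Taking $T=I$, we
find
\[
E_r=J^TS^{-1}J,\qquad A_r=-J^TJ,\qquad B_r=J^TS^{-1}\hat F,\qquad
G_c=J^{-1}\Sigma J^{-T}.
\]
Hence $H_r(s)=\hat F^T(sI+S)^{-1}\hat F$. For $\ell=1$, we have
$V=\pm J^{-1}e_1$ and
$\tilde H_r(s)=\diag\bigl(\varepsilon^2/(s+\varepsilon^2/6),\,0\bigr)$. Block
elimination of the first state gives, for every $\varepsilon>0$,
\[
\Delta=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix}^T
\begin{bmatrix}1/2&0\\0&1\end{bmatrix}^{-1}
\begin{bmatrix}-1&1\\-1&-1\end{bmatrix}
=\begin{bmatrix}3&-1\\-1&3\end{bmatrix},\qquad \|\Delta\|=4.
\]
For fixed $\omega\ne0$ and $\varepsilon\to0$, on the other hand,
$H_r(i\omega)-\tilde H_r(i\omega)$ tends to $\hat H(i\omega)$, where
\[
\hat H(s)=\begin{bmatrix}5&1\\2&-1\end{bmatrix}^T
\begin{bmatrix}s+13/2&3\\3&s+5/2\end{bmatrix}^{-1}
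\begin{bmatrix}5&1\\2&-1\end{bmatrix},\qquad
\hat H(0)=\frac1{29}\begin{bmatrix}114&34\\34&60\end{bmatrix}.
\]
Since $\|\hat H(0)\|=3+\sqrt{65/29}>4.49$, continuity provides an $\omega\ne0$
with $\|\hat H(i\omega)\|>4.49$. For all sufficiently small $\varepsilon$, we
conclude that
\[
\|H_r-\tilde H_r\|_{\mathcal H_\infty}>4.49>4=\|\Delta\|.
\]
With several inputs, $\|\Delta\|$ can thus underestimate the error, whereas
$\tr\Delta$, here equal to $6$, bounds it from above by Theorem~\ref{th:bt}.

\begin{thebibliography}{99}

\bibitem{Enn84}
Enns, D.F.: Model reduction with balanced realizations: an error bound and a
frequency weighted generalization. In: Proc. 23rd IEEE Conference on Decision
and Control, pp. 127--132 (1984)

\bibitem{Glo84}
Glover, K.: All optimal Hankel-norm approximations of linear multivariable
systems and their $L^\infty$-error bounds. Internat. J. Control \textbf{39},
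1115--1193 (1984)

\bibitem{GV13}
Golub, G.H., Van Loan, C.F.: Matrix Computations, 4th edn. Johns Hopkins
University Press, Baltimore (2013)

\bibitem{KRS24}
Kerler-Back, J., Reis, T., Stykel, T.: Regularization and passivity-preserving
model reduction of quasilinear magneto-quasistatic coupled problems.
arXiv:2411.14226 (2024)

\bibitem{KS17}
Kerler-Back, J., Stykel, T.: Model reduction for linear and nonlinear
magneto-quasistatic equations. Internat. J. Numer. Methods Engrg.
\textbf{111}, 1274--1299 (2017)

\bibitem{KS19}
Kerler-Back, J., Stykel, T.: Balanced truncation model reduction for 3D linear
magneto-quasistatic field problems. arXiv:1911.08798 (2019)

\bibitem{LST98}
Liu, W.Q., Sreeram, V., Teo, K.L.: Model reduction for state-space symmetric
systems. Systems Control Lett. \textbf{34}, 209--215 (1998)

\bibitem{Moo81}
Moore, B.C.: Principal component analysis in linear systems: controllability,
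observability, and model reduction. IEEE Trans. Automat. Control \textbf{26},
17--32 (1981)

\bibitem{New61}
Newcomb, R.W.: On the simultaneous diagonalization of two semi-definite
matrices. Quart. Appl. Math. \textbf{19}, 144--146 (1961)

\bibitem{OR15}
Opmeer, M.R., Reis, T.: A lower bound for the balanced truncation error for
MIMO systems. IEEE Trans. Automat. Control \textbf{60}, 2207--2212 (2015)

\bibitem{RS11}
Reis, T., Stykel, T.: Lyapunov balancing for passivity-preserving model
reduction of RC circuits. SIAM J. Appl. Dyn. Syst. \textbf{10}, 1--34 (2011)

\bibitem{RS23}
Reis, T., Stykel, T.: Passivity, port-Hamiltonian formulation and solution
estimates for a coupled magneto-quasistatic system. Evol. Equ. Control Theory
\textbf{12}, 1208--1232 (2023)

\bibitem{RDEG20}
Reiter, S., Damm, T., Embree, M., Gugercin, S.: On the balanced truncation
error bound and sign parameters from arrowhead realizations.
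arXiv:2011.07170 (2020)

\bibitem{Wil72}
Willems, J.C.: Dissipative dynamical systems, Part II: Linear systems with
quadratic supply rates. Arch. Rational Mech. Anal. \textbf{45}, 352--393 (1972)

\end{thebibliography}
\end{document}
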